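\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\mus}{\mu^\star}
\newcommand{\muw}{\widehat{\mu}_w}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{High-Dimensional Robust Mean Estimation\\ Needs Large Semidefinite Constraints}
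\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Diakonikolas, and Ge estimate the mean of a distribution on $\R^d$ from corrupted samples by reweighting the samples subject to one $d\times d$ semidefinite constraint. We ask whether a linear program, a second-order cone program, or an SDP with smaller blocks can take the place of this constraint. The program may use auxiliary variables and arbitrary nonlinear features of each sample.

For a constant fraction of corruptions, we determine up to polylogarithmic factors the best error that such a program can certify with quasi-polynomially many $b\times b$ blocks. For distributions with bounded covariance, this error is $(d/b)^{1/4}$, however many samples are available. For identity covariance Gaussians and sample complexity $N=\Omega(d)$, it is $1+(d^2/(Nb))^{1/4}$. Thus the original guarantees need a block of size $\widetilde\Omega(d)$, and linear programs need $\widetilde\Omega(d^2)$ Gaussian samples to certify a dimension-independent error.

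The lower bounds are unconditional. We show that the dual solutions which reject corrupted inputs have a signed combination which rejects a clean input, and that this combination remains positive semidefinite when the blocks are small.
\end{abstract}

\section{Introduction}

\subsection{Background}

In robust mean estimation we want to approximate the mean $\mus$ of a distribution $D$ on $\R^d$ from samples that an adversary has tampered with.

\begin{definition}
An \emph{$\eps$-corruption} of a list of $n$ points is any list obtained by changing at most $\eps n$ of them. The changes may depend on the entire list.
\end{definition}

The first polynomial time estimators whose error does not grow polynomially with $d$ appeared in~\cite{DKK16,LRV16}. Cheng, Diakonikolas, and Ge~\cite{CDG19} reached nearly-linear time for constant $\eps$. Let
\[
\Delta_{n,\eps}=\Big\{w\in\R^n:\ \textstyle\sum_i w_i=1,\ 0\le w_i\le \frac{1}{(1-\eps)n}\Big\},\qquad \muw=\textstyle\sum_i w_iX_i\;.
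\]
Given a guess $\nu$ for the mean and a threshold $\lambda$, their algorithm looks for weights satisfying
\begin{equation}\label{eqn:cdg}
w\in\Delta_{n,2\eps},\qquad \sum_{i=1}^n w_i(X_i-\nu)(X_i-\nu)^\top\preceq \lambda I\;.
\end{equation}
This SDP has two properties. It is feasible when $\nu$ is close to $\mus$. Moreover, whatever $\nu$ is, every feasible $w$ gives an accurate estimate $\muw$. The error is $O(\eps\sqrt{\log(1/\eps)})$ with $O(d/\eps^2)$ samples for sub-gaussian distributions with identity covariance, and $O(\sqrt\eps)$ with $\widetilde O(d/\eps)$ samples when the covariance is at most $I$.

The running time in~\cite{CDG19} is dominated by a solver for packing SDPs, and that paper closes by suggesting a search for other certificates of robustness. Linear programs (LPs) and second-order cone programs (SOCPs) are natural candidates, since they are common cheaper substitutes for large SDPs~\cite{AM19}. A substitute need not imitate~\eqref{eqn:cdg}. It could constrain truncated moments, the weights of halfspaces, or any other weighted average. This leads to the following question:

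\begin{quote}
\emph{What error can be certified if the $d\times d$ constraint in~\eqref{eqn:cdg} is replaced by many small constraints on arbitrary features of the samples?}
\end{quote}

\subsection{Our Results}

We translate the samples so that the guess $\nu$ is the origin.

\begin{definition}[Weight Programs]
A \emph{weight program with $m$ blocks of size $b$} is a pair $(\Phi,\LL)$. Here $\Phi$ is a measurable map from $\R^d$ to a space of symmetric block-diagonal matrices with $m$ blocks, each of order at most $b$, and $\LL$ is a linear subspace of that space. Let $\val(M)=\inf_{Y\in\LL}\lambda_{\max}(M+Y)$. A vector $w$ is \emph{good} for the points $X_1,\dots,X_n$ if
\[
w\in\Delta_{n,2\eps}\qquad\text{and}\qquad \val\Big(\sum_{i=1}^n w_i\Phi(X_i)\Big)\le 0\;.
\]
\end{definition}

The matrix $Y$ holds the auxiliary variables. Constant terms can be absorbed in $\Phi$ because $\sum_iw_i=1$. We do not assume that $\Phi$ is bounded, continuous, or efficiently computable. LPs have $b=1$, and a second-order cone constraint can be split into blocks of size $b=2$. Program~\eqref{eqn:cdg} has $m=1$, $b=d$, $\LL=\{0\}$, and $\Phi(x)=xx^\top-\lambda I$. The next definition records its two properties.

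\begin{definition}[Certificates]\label{def:cert}
A weight program is a \emph{certificate} for a family $\mathcal D$ with \emph{radius} $\beta\ge0$, \emph{sample complexity} $N$, and \emph{error} $r$ if, for every $n\ge N$ and every $D\in\mathcal D$ with mean $\mus$, a list of $n$ independent samples from $D$ has both of the following properties with probability at least $9/10$.
\begin{enumerate}
\item (Completeness) If $\norm{\mus}\le\beta$, then some $w$ is good for the uncorrupted samples.
\item (Soundness) For every $\eps$-corruption of the samples, every good $w$ has $\norm{\muw-\mus}\le r$.
\end{enumerate}
\end{definition}

Throughout, $0<\eps\le1/10$, and $c,C>0$ denote universal constants. Our first lower bound applies even when the data are Gaussian and completeness is required only for an exactly correct guess.

\begin{theorem}[Lower Bound for Identity Covariance Gaussians]\label{thm:gauss}
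Let $N\ge d\ge C/\eps^3$ and $\eps^{-2}\le b\le d/\ln^3(mN)$. Every certificate for $\{\NN(\mu,I):\mu\in\R^d\}$ with $m$ blocks of size $b$, radius $0$, and sample complexity $N$ has error
\[
r\ \ge\ c\sqrt{\eps}\left(\frac{d^2}{N\,b\,\ln^3(mN)}\right)^{1/4}.
\]
\end{theorem}

When the covariance is only known to be bounded, additional samples do not help.

\begin{theorem}[Lower Bound for Bounded Covariance Distributions]\label{thm:cov}
Let $d\ge C/\eps^3$ and $\eps^{-2}\le b\le d/\ln^3(md)$. Every certificate for the distributions with covariance at most $I$ that has $m$ blocks of size $b$, radius $1$, and any finite sample complexity has error
\[
r\ \ge\ c\sqrt{\eps}\left(\frac{d}{b\,\ln^3(md)}\right)^{1/4}.
\]
\end{theorem}

Both bounds are attained up to the logarithmic factors.

\begin{theorem}[Matching Certificates]\label{thm:upper}
For all $1\le b\le d$ and $\beta\ge0$ there are certificates with $\poly(d)$ blocks of size $b$ and radius $\beta$
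\begin{enumerate}
\item[(i)] for sub-gaussian distributions with identity covariance, with any given sample complexity $N\ge Cd/\eps^2$ and error $O\big(\eps\sqrt{\ln(1/\eps)}+\sqrt\eps\,\beta+\sqrt\eps\,(d^2/(Nb))^{1/4}\big)$;
\item[(ii)] for distributions with covariance at most $I$, with sample complexity $O((d\log d)/\eps)$ and error $O\big(\sqrt\eps\,\beta+\sqrt\eps\,(d/b)^{1/4}\big)$.
\end{enumerate}
\end{theorem}

Programs with blocks smaller than $\eps^{-2}$ are covered by the lower bounds with $b=\lceil\eps^{-2}\rceil$. For them our upper and lower bounds can differ by a further factor of $O(1/\sqrt\eps)$. For constant $\eps$ the trade-off is therefore determined for every $b$.

We note three consequences. First, a certificate with quasi-polynomially many blocks that matches either guarantee of~\cite{CDG19} must have a block of size $d/\polylog(d)$. Second, for constant $\eps$ and bounded covariance, the best error of polynomial-size LPs and SOCPs is $\widetilde\Theta(d^{1/4})$, and constant error requires $\exp(\Omega(d^{1/3}))$ constraints. Third, for Gaussians and constant $\eps$, samples can be exchanged for block size, and the threshold for constant error is $Nb=\widetilde\Theta(d^2)$.

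These results concern convex formulations and are not bounds on running time. As in~\eqref{eqn:cdg}, the features $\Phi$ are chosen before the samples are seen, and the same program must stay sound when it is given more than $N$ samples.

\subsection{Related and Prior Work}

Dong, Hopkins, and Li~\cite{DHL19} and Depersin and Lecu\'e~\cite{DL22} removed the $\poly(1/\eps)$ factor from the running time of~\cite{CDG19}. Their algorithms, and the streaming algorithm of~\cite{DKPP22}, still rely on the top eigenvalue of a $d\times d$ matrix.

Computational lower bounds for the problem mostly concern errors \emph{smaller} than those of~\cite{CDG19}. They are known for statistical queries~\cite{DKS17}, for sum-of-squares relaxations~\cite{DKPP24}, and under the small-set expansion hypothesis~\cite{HL19}. Size lower bounds for general SDP relaxations of constraint satisfaction problems were proved in~\cite{LRS15} and recently made exponential~\cite{KL26}. Results of these kinds do not address our question, since the task we consider is solved by an SDP of size $d$.

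The closest earlier work is on approximating the positive semidefinite (PSD) cone. Fawzi~\cite{Faw21} for $b=1$, and Song and Parrilo~\cite{SP23} for general $b$, considered convex sets that contain the $d\times d$ PSD matrices of unit trace and have the same Gaussian width up to a constant factor. They showed that describing such a set takes $\exp(\Omega(\min\{d^{1/3},\sqrt{d/b}\}))$ blocks of size $b$. Their proofs control the degree-two part of a nonnegative function by hypercontractivity, a tool used on the sphere in~\cite{KR11}. We use the same idea in Section~\ref{sec:conc}.

Those results limit programs that approximate the spectral constraint. A certificate does not have to approximate it, or to use second moments at all. Indeed, by Theorem~\ref{thm:upper}, a polynomial-size LP matches the Gaussian error of~\cite{CDG19} once it has $O(d^2/\eps^2)$ samples. Our lower bounds start from the statistical guarantee alone, allow arbitrary features and the removal of samples, and give the dependence of the error on $d$, $N$, and $b$. We know of no earlier separation between LPs and SDPs for robust mean estimation.

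\subsection{Our Approach and Techniques}

For each unit vector $v$ we construct a distribution $P_v$ that is within total variation distance $\eps$ of $\NN(tv,I)$. As in the hidden direction constructions of~\cite{DKS17}, outliers at distance $O(t/\eps)$ cancel the shift of the mean. However, the outliers create a variance of order $t^2/\eps$, and a single linear constraint on $\sum_iw_i\norm{X_i}^2$ would notice it. We therefore change only the direction of a Gaussian sample and keep its length. Up to its constant term, the density $\rho(v,x)$ of $P_v$ relative to $\NN(0,I)$ then contains only spherical harmonics of degree two and higher. The corresponding eigenvalues are $O(\kappa)$, where $\kappa\approx t^2/(\eps d)$.

A program with error much smaller than $t$ must reject the reweightings of $P_v$ whose mean has not moved towards $tv$. By duality, it does so through a PSD matrix $B_v$. Now let $X_1,\dots,X_N$ be \emph{clean} samples from $\NN(0,I)$, and average the matrices $B_v$ over the sphere with the signed weight
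\[
1+\sum_{i=1}^N\big(\rho(v,X_i)-1\big)\;.
\]
This is the first-order part of the pseudo-calibration of~\cite{BHK16}, a method applied to extended formulations in~\cite{BR20}. For a function of $v$ and $X_i$, the terms with $j\ne i$ are noise, and the remaining weight is $\rho(v,X_i)$. The averaged dual solution therefore treats every clean sample as if it came from $P_v$. It rejects the clean input, which contradicts completeness.

Two things must be checked. The first is that the average is still PSD. On a block of size $b$, the noise has relative size $\kappa\sqrt{Nb}$ up to logarithms, and setting this equal to a constant gives our bound on $t$. The second is that the unbounded features cause no harm. We use the adversary's freedom to place a few samples anywhere to bound each dual solution from below. Above, we need only the sign of the average, which follows from relative error estimates.

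\subsection{Structure of This Paper}

Section~\ref{sec:gauss} proves Theorem~\ref{thm:gauss}, using a concentration bound that is established in Section~\ref{sec:conc}. Section~\ref{sec:cov} derives Theorem~\ref{thm:cov}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. The choice of constants is in Appendix~\ref{apx:const}.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\norm{\cdot}_F$ for the Frobenius norm, and $\inner{A,B}=\tr(A^\top B)$. Let $a_+=\max(a,0)$ and $Q=\NN(0,I)$. The symbol $\E_v$ denotes the average over a uniform $v\in\Sph$. For a function on a probability space, $\norm{g}_p$ is its $L^p$ norm.

Every $g\in L^2(\Sph)$ has an orthogonal expansion $g=\sum_{j\ge0}g_j$, where $g_j$ is a spherical harmonic of degree $j$ (see~\cite{AH12}). For $p\ge2$,
\begin{equation}\label{eqn:hyper}
\norm{g_j}_p\le p^{j/2}\norm{g_j}_2\;.
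\end{equation}
This follows from Gaussian hypercontractivity applied to the homogeneous extension of $g_j$, because the length and the direction of a Gaussian vector are independent.

For $s\in\R$, define the von Mises--Fisher kernel
\[
K_s(v,x)=\frac{e^{s\inner{v,x}}}{\E_{v'}\,e^{s\inner{v',x}}}\;.
\]
It has average $1$ over $v$, and also over the direction of $x$ when $\norm x$ is fixed. For $s>0$ and $x\neq0$, the Funk--Hecke formula gives
\begin{equation}\label{eqn:funk}
\E_v\big[K_{\pm s}(v,x)\,g_j(v)\big]=(\pm1)^j\,\lambda_j(s\norm x)\,g_j(x/\norm x)\;,\qquad \lambda_j(a)=\frac{I_{j+d/2-1}(a)}{I_{d/2-1}(a)}>0\;,
\end{equation}
where $I_\alpha$ is the modified Bessel function. The Bessel recurrence reads $\lambda_j-\lambda_{j+2}=(d+2j)\lambda_{j+1}/a$. Hence $\lambda_{j+1}\le(a/d)\lambda_j$ and $\lambda_1=(a/d)(1-\lambda_2)$, so
\begin{equation}\label{eqn:bessel}
\lambda_j(a)\le(a/d)^j\ \text{ for all } j\;,\qquad \lambda_1(a)\ge a/(2d)\ \text{ if } a\le d/2\;.
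\end{equation}

We also use the matrix Rosenthal inequality.

\begin{fact}[{\cite[Theorem A.1]{CGT12}}, after symmetrization]\label{fact:ros}
Let $Y_1,\dots,Y_n$ be independent symmetric $k\times k$ matrices with mean zero, and let $q\ge2\ln(k+2)$. Then
\[
\Big(\E\Big\|\sum_iY_i\Big\|^q\Big)^{1/q}\le C\sqrt q\,\Big\|\sum_i\E Y_i^2\Big\|^{1/2}+Cq\,\Big(\E\max_i\norm{Y_i}^q\Big)^{1/q}.
\]
\end{fact}

\section{Lower Bound for Identity Covariance Gaussians}\label{sec:gauss}

Fix a weight program $(\Phi,\LL)$ with $m$ blocks of size $b$. Let $\ell=\ln(mN)$, and assume that
\begin{equation}\label{eqn:range}
N\ge d\ge c_2/\eps^3\;,\qquad \eps^{-2}\le b\le d/\ell^3\;,\qquad 0<t\le r_0:=c_1\sqrt\eps\,\Big(\frac{d^2}{Nb\ell^3}\Big)^{1/4}.
\end{equation}
We call a unit vector $v$ \emph{fooling} if, with probability tending to $1$ as $n\to\infty$, a list of $n$ samples from $\NN(tv,I)$ has an $\eps$-corruption with a good $w$ such that $\inner{v,\muw}\le\eps$. The estimate $\muw$ then has error at least $t-\eps$, so it is hardly better than the guess $\nu=0$. Both lower bounds follow from the next statement.

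\begin{proposition}\label{prop:main}
Assume~\eqref{eqn:range}. If $N$ samples from $Q$ admit a good $w$ with probability at least $1/2$, then the fooling directions contain a subset of $\Sph$ of measure at least $1/2$.
\end{proposition}

We define the hard distributions in Section~\ref{ssec:hard}. In Section~\ref{ssec:dual} we show that every direction is either fooling or has a suitable dual solution. In Section~\ref{ssec:combine} we show that the second case cannot occur for most directions, and in Section~\ref{ssec:proof} we conclude.

\medskip
\noindent{\bf Notation.} In this section and the next,
\[
\gamma=\frac\eps5\;,\qquad \sigma=\frac{\gamma}{100}\;,\qquad q=4\ell\;,\qquad \delta=e^{-q}\;,\qquad \tau=\frac{4t}{\gamma\sqrt d}\;,\qquad \kappa=\gamma\tau^2\;.
\]
Let $c_3$ be the universal constant of Proposition~\ref{prop:conc} below. Appendix~\ref{apx:const} chooses the universal constants $c_1,c_2$ so that
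\begin{gather}
q\tau\le\tfrac12\;,\qquad t^2/\sqrt d\le\gamma\;,\qquad e^{-d/2}\le\gamma/2\;,\label{eqn:p1}\\
c_3\kappa\sqrt{Nbq^3}\le\tfrac12\;,\qquad c_3\kappa\sqrt{Nq^3}\le\sigma\;,\qquad 8N\kappa^2\le\sigma^2/100\;,\label{eqn:p2}\\
2/\sqrt d+8\delta mN^2/\gamma\le\sigma\;,\qquad (m+2N)\delta\le\tfrac1{100}\;,\qquad 800/(\gamma^3N)\le\tfrac1{100}\;.\label{eqn:p3}
\end{gather}

\subsection{The Hard Distributions}\label{ssec:hard}

Let $s=2t/\gamma$. For $0<\norm x\le2\sqrt d$, put
\[
\pi(x)=\frac{\lambda_1(t\norm x)}{\lambda_1(t\norm x)+\lambda_1(s\norm x)}\;,\qquad
\rho(v,x)=\gamma+(1-\gamma)\Big((1-\pi(x))K_t(v,x)+\pi(x)K_{-s}(v,x)\Big)\;.
\]
For all other $x$, put $\rho(v,x)=1$. The function $\rho$ is bounded, continuous in $v$, and at least $\gamma$. It satisfies $\E_v\rho(v,x)=1$ for all $x$ and $\E_{x\sim Q}\rho(v,x)=1$ for all $v$. Let $P_v$ be the distribution with density $\rho(v,\cdot)$ with respect to $Q$. For a scalar, vector, or matrix-valued function $g$ on the sphere, define
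\[
Hg(x)=\E_v\big[(\rho(v,x)-1)\,g(v)\big]\;.
\]
Note that $Hg$ has mean zero under $Q$.

\begin{lemma}[Properties of $P_v$]\label{lem:hard}
We have $\dtv(P_v,\NN(tv,I))\le3\gamma$. Moreover,
\begin{equation}\label{eqn:H}
Hg(x)=\sum_{j\ge2}\theta_j(\norm x)\,g_j(x/\norm x)\;,\qquad\text{where } |\theta_j|\le2\gamma\tau^j\;.
\end{equation}
\end{lemma}
\begin{proof}
If $\norm x>2\sqrt d$, then $Hg(x)=0$. Otherwise $s\norm x/d\le\tau\le1/2$ and $t\norm x/d\le\gamma\tau/2$, so~\eqref{eqn:bessel} gives $\pi(x)\le2t/s=\gamma$. The operator $H$ annihilates constants. By~\eqref{eqn:funk}, its coefficient in degree $j\ge1$ is
\[
\theta_j=(1-\gamma)\Big((1-\pi)\lambda_j(t\norm x)+(-1)^j\pi\lambda_j(s\norm x)\Big)\;.
\]
The choice of $\pi$ makes $\theta_1=0$, and $|\theta_j|\le(\gamma\tau/2)^j+\gamma\tau^j\le2\gamma\tau^j$.

Let $P_v^0$ have density $K_t(v,\cdot)$ with respect to $Q$. Under both $P_v$ and $P_v^0$, the length $\norm x$ has the same law as under $Q$. Conditioning on it,
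\[
\dtv(P_v,P_v^0)\le2\gamma+Q(\norm x>2\sqrt d)\le2\gamma+e^{-d/2}\;.
\]
The density of $\NN(tv,I)$ with respect to $Q$ is $K_t(v,x)Z(x)$, where $Z(x)=\E_{v'}e^{t\inner{v',x}-t^2/2}$ depends only on $\norm x$. We have $\E_QZ=1$ and $\E_QZ^2=\E_{v,v'}e^{t^2\inner{v,v'}}\le e^{t^4/(2d)}$. Therefore
\[
\dtv(P_v^0,\NN(tv,I))=\tfrac12\E_Q|Z-1|\le\tfrac12\sqrt{e^{t^4/(2d)}-1}\le\frac{t^2}{2\sqrt d}\;.
\]
By~\eqref{eqn:p1}, the two distances add up to at most $3\gamma$.
\end{proof}

The block size enters the argument through the following bound, which we prove in Section~\ref{sec:conc}.

\begin{proposition}[Relative Concentration]\label{prop:conc}
Let $k\le b$, and let $G$ be a measurable map from $\Sph$ to a finite set of $k\times k$ PSD matrices. There is a list $V_G$ of at most $k^2$ unit vectors with the following property. Let $W=\E_vG(v)+\delta\sum_{v\in V_G}G(v)$ and $\sigma_k=c_3\kappa\sqrt{Nkq^3}$. For any $n\le N$ and independent $X_1,\dots,X_n\sim Q$, with probability at least $1-\delta$,
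\[
-\sigma_kW\ \preceq\ \sum_{i=1}^nHG(X_i)\ \preceq\ \sigma_kW\;.
\]
\end{proposition}

\subsection{When a Direction Is Not Fooling}\label{ssec:dual}

By Lusin's theorem, there are compact sets of $Q$-measure arbitrarily close to $1$ on which $\Phi$ is continuous. Since $\rho$ is bounded, we can fix such a set $\Omega$ with $Q(\Omega)\ge1-1/(100N)$ and $P_v(\Omega)\ge1-\eps$ for all $v$.

\begin{definition}[Tests]
Consider a tuple $(B,y,z,u)$, where $B$ is a block-diagonal PSD matrix orthogonal to $\LL$, the numbers $y,z\ge0$ have sum $1$, and $u$ is a unit vector. Put
\[
F(x)=\inner{B,\Phi(x)}+y\,(\inner{u,x}-\eps)\;,\qquad g^+=(F-z)_+\mathbf 1_\Omega\;,\qquad g^-=(z-F)_+\mathbf 1_\Omega\;.
\]
The tuple is a \emph{test for $v$} if
\[
\norm{u-v}<d^{-1/2}\;,\qquad g^-\le2/\gamma\ \text{ everywhere}\;,\qquad \E_{P_v}\,g^-<(1-2\eps-\gamma/2)\,z\;.
\]
\end{definition}

Intuitively, the last condition says that $F$ keeps a positive mean under $P_v$ after slightly more than a $2\eps$-fraction of the mass is discarded.

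\begin{lemma}[Not Fooling $\Rightarrow$ Test]\label{lem:test}
Every unit vector $v$ is fooling or has a test.
\end{lemma}
\begin{proof}
Let $\alpha=2\eps-\gamma/2$. Let $\mathcal P$ be the set of measures $P=P_1+\gamma R$, where $0\le P_1\le P_v|_\Omega$ has mass $1-\alpha-\gamma$, and $R$ is any probability measure on $\Omega$. This set is nonempty, convex, and weakly compact. Its members have mass $1-\alpha$. Define
\[
\Psi(P)=\max\Big\{\val\Big(\int\Phi\,dP\Big),\ \int(\inner{v,x}-\eps)\,dP\Big\}\;.
\]

\emph{Case 1: $\Psi(P)\le0$ for some $P\in\mathcal P$.} We show that $v$ is fooling. The measure
\[
P'=P+\frac{\alpha}{\alpha+\gamma}(P_v-P_1)
\]
is a probability distribution with $\dtv(P',P_v)\le\gamma$. By Lemma~\ref{lem:hard}, $\dtv(P',\NN(tv,I))\le4\gamma<\eps$. Apply a maximal coupling to each sample. With probability $1-o(1)$, this turns $n$ samples from $\NN(tv,I)$ into $n$ independent samples from $P'$ by an $\eps$-corruption. Viewing $P'$ as a mixture, $n'=(1-\alpha+o(1))n$ of the new samples are independent draws from $P/(1-\alpha)$. We put weight only on these.

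The vectors $Z_i=(\Phi(X_i),X_i)$ of these $n'$ samples are bounded. Let $\bar Z$ be their expectation, and let $\widehat Z$ and $\widehat\Sigma$ be their empirical mean and covariance. With probability $1-o(1)$, the range of $\widehat\Sigma$ is that of the true covariance, so it contains $\bar Z-\widehat Z$. Using the pseudoinverse, set
\[
w_i=\frac1{n'}\Big(1+\inner{Z_i-\widehat Z,\ \widehat\Sigma^{+}(\bar Z-\widehat Z)}\Big)\;.
\]
Then $\sum_iw_i=1$ and $\sum_iw_iZ_i=\bar Z$. By the law of large numbers, $w_i=(1+o(1))/n'$ uniformly in $i$. Since $\alpha<2\eps$, we get $w\in\Delta_{n,2\eps}$. As $\val$ is positively homogeneous and $\Psi(P)\le0$, the vector $w$ is good and $\inner{v,\muw}\le\eps$.

\emph{Case 2: $\Psi(P)>0$ for all $P\in\mathcal P$.} Take $u=v$. By the minimax theorem, $\Psi(P)$ is the maximum of $\int F\,dP$ over the compact convex set of pairs $(B,y)$ with $B\succeq0$, $B\perp\LL$, $y\ge0$, and $\tr B+y=1$. Since $\mathcal P$ is compact and convex, a second application of the minimax theorem gives one pair $(B,y)$ with
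\begin{equation}\label{eqn:sep}
\int F\,dP_1+\gamma\int F\,dR>0\qquad\text{for all admissible $P_1$ and $R$.}
\end{equation}
Let $P_1$ be the part of $P_v|_\Omega$ of mass $1-\alpha-\gamma=1-2\eps-\gamma/2$ on which $F$ is smallest, and let $z$ be the corresponding quantile. Thus $F\le z$ almost everywhere for $P_1$, and $F\ge z$ almost everywhere for $P_v|_\Omega-P_1$. Taking $R$ proportional to $P_1$ in~\eqref{eqn:sep} gives $\int F\,dP_1>0$. Hence $z>0$ and
\[
\E_{P_v}\,g^-=\int(z-F)\,dP_1<(1-2\eps-\gamma/2)\,z\;.
\]
Taking $R$ to be a point mass at $x\in\Omega$ gives $\gamma F(x)>-\int F\,dP_1\ge-z$, so $g^-\le2z/\gamma$. Dividing $B$, $y$, and $z$ by $y+z$ yields a test.
\end{proof}

\subsection{When Most Directions Have Tests}\label{ssec:combine}

We now combine the tests into one dual solution that rejects a clean input.

\begin{lemma}[Many Tests $\Rightarrow$ No Good Weights]\label{lem:combine}
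The set of directions that have a test is open. If its measure exceeds $1/2$, then with probability at least $0.95$ no $w$ is good for $N$ independent samples from $Q$.
\end{lemma}
\begin{proof}
A test for $v$ is also a test for all nearby directions, because $g^-$ and $\rho$ are bounded and $\rho$ is continuous in $v$. So the set is open. Take a compact subset of measure more than $1/2$ and cover it by finitely many such neighborhoods. This gives a measurable choice of tests $(B_v,y_v,z_v,u_v)$ on the subset, taking finitely many values. Elsewhere set $B_v=0$ and $y_v=z_v=0$, with $u_v$ any fixed unit vector. Let $F_v$ and $g_v^\pm$ be the associated functions. Then $\E_v[y_v+z_v]>1/2$. Define
\[
\bar g(x)=\E_v\big[\rho(v,x)\,g_v^-(x)\big]\;,
\]
so that $0\le\bar g\le2/\gamma$ and $\E_Q\,\bar g\le(1-2\eps-\gamma/2)\,\E_vz_v$.

\medskip\noindent\emph{Conditions on the samples.} Each of the following five events has probability at least $0.99$.
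\begin{enumerate}
\item[(a)] All the samples lie in $\Omega$.
\item[(b)] Every $w\in\Delta_{N,2\eps}$ has $\norm{\muw}\le4$. Indeed, the $N\times d$ sample matrix has norm at most $3\sqrt N$ with probability $1-e^{-N/2}$, and $\norm w^2\le1/(0.8N)$.
\item[(c)] $\frac1N\sum_i\bar g(X_i)\le\E_Q\,\bar g+\gamma/20$. This follows from Chebyshev's inequality and~\eqref{eqn:p3}, since $\E_Q\,\bar g^2\le2/\gamma$.
\item[(d)] The function $h(v)=(y_v,z_v,y_vu_v)$ has $\norm{\sum_iHh(X_i)}\le\sigma$. Indeed, $\norm{h(v)}^2\le2$, so~\eqref{eqn:H} gives $\E\norm{\sum_iHh(X_i)}^2\le8N\kappa^2$, and we apply~\eqref{eqn:p2}.
\item[(e)] The conclusion of Proposition~\ref{prop:conc} holds for each of the $m$ blocks of $v\mapsto B_v$, with the sum over all samples. It also holds for each of the $2N$ scalar functions $v\mapsto g_v^\pm(X_i)$, with the sum over the samples other than $X_i$. For the latter we condition on $X_i$. The total failure probability is at most $(m+2N)\delta$.
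\end{enumerate}
Assume that all five hold.

\medskip\noindent\emph{The signed average.} Let $V_0$ be the concatenation of the lists $V_G$ of all the functions in (e). Then $|V_0|+1\le mb^2+2N+1\le4mN^2$. For a function $G$ on the sphere, define the linear functional
\[
\pE\,G=(1-\sigma)\,\E_vG(v)+\sum_{i=1}^NHG(X_i)+\delta\sum_{v\in V_0}G(v)\;.
\]
If $G$ is a block of $B_v$ and $W$ is its matrix from Proposition~\ref{prop:conc}, then $\pE\,G\succeq(1-\sigma-\sigma_b)W\succeq0$ by~\eqref{eqn:p2}. Also, $\pE B_v$ is a linear combination of matrices orthogonal to $\LL$. Hence
\begin{equation}\label{eqn:dualfeas}
\pE B_v\succeq0\;,\qquad \pE B_v\perp\LL\;.
\end{equation}

Next let $G(v)=g_v^\pm(X_i)$. Separating the $i$-th term of the sum,
\[
\pE\,G=\E_v\big[(\rho(v,X_i)-\sigma)\,G(v)\big]+\sum_{j\ne i}HG(X_j)+\delta\sum_{v\in V_0}G(v)\;.
\]
By (e) and~\eqref{eqn:p2}, the middle sum is at most $\sigma\big(\E_vG+\delta\sum_{V_0}G\big)$ in absolute value. Since $\rho\ge\gamma\ge2\sigma$, it follows that
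\[
0\le\pE\,G\le\E_v\big[\rho(v,X_i)\,G(v)\big]+(1+\sigma)\,\delta\sum_{v\in V_0}G(v)\;.
\]
We have $g_v^-\le2/\gamma$ and $(1+\sigma)|V_0|\le4mN^2$. With~\eqref{eqn:p3}, this gives
\begin{equation}\label{eqn:local}
\pE\,g_v^+(X_i)\ge0\;,\qquad \pE\,g_v^-(X_i)\le\bar g(X_i)+\sigma\qquad\text{for all } i\;.
\end{equation}

Finally, $0\le y_v\le1$ implies $\norm{\E_v[y_vv]}\le d^{-1/2}$, and therefore $\norm{\E_v[y_vu_v]}\le2d^{-1/2}$. By (d) and~\eqref{eqn:p3},
\begin{equation}\label{eqn:yz}
\pE y_v\ge\E_vy_v-2\sigma\;,\qquad \pE z_v\ge\E_vz_v-2\sigma\;,\qquad \norm{\pE[y_vu_v]}\le2\sigma\;.
\end{equation}

\medskip\noindent\emph{The contradiction.} Suppose that $w$ is good, and let $S=\sum_iw_i\,\pE F_v(X_i)$. For every $\eta>0$, some $Y\in\LL$ has $\sum_iw_i\Phi(X_i)+Y\preceq\eta I$. So~\eqref{eqn:dualfeas} gives $\inner{\pE B_v,\sum_iw_i\Phi(X_i)}\le0$. By (b) and~\eqref{eqn:yz},
\[
S\le\inner{\pE[y_vu_v],\muw}-\eps\,\pE y_v\le9\sigma-\eps\,\E_vy_v\;.
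\]
On the other hand, $F_v(X_i)=z_v+g_v^+(X_i)-g_v^-(X_i)$ by (a). Using~\eqref{eqn:local}, \eqref{eqn:yz}, the upper bound on $w_i$, and (c),
\[
S\ \ge\ \E_vz_v-3\sigma-\frac{1}{(1-2\eps)N}\sum_i\bar g(X_i)\ \ge\ \frac\gamma2\,\E_vz_v-3\sigma-\frac\gamma{16}\;.
\]
Thus $\frac\gamma2\E_vz_v+\eps\,\E_vy_v\le12\sigma+\gamma/16<\gamma/4$. The left side is at least $\frac\gamma2\E_v[y_v+z_v]>\gamma/4$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{ssec:proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:combine}, the directions without a test form a closed set of measure at least $1/2$. By Lemma~\ref{lem:test}, all of them are fooling.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gauss}]
Completeness for $D=Q$ gives the hypothesis of Proposition~\ref{prop:main}. Take $t=r_0$ and a fooling direction $v$. Soundness for $\NN(r_0v,I)$ and large $n$ implies $r\ge r_0-\eps$.

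We also have $r\ge2\eps$. For a unit vector $e$, both $\NN(2\eps e,I)$ and $\NN(-2\eps e,I)$ are within total variation distance $0.8\eps$ of $Q$. So for large $n$, a sample from $Q$ can be coupled with a sample from each of them so that it is an $\eps$-corruption of both with probability $1-o(1)$. With probability at least $0.7-o(1)$, it then has a good $w$ such that $\muw$ is within $r$ of both $2\eps e$ and $-2\eps e$.

The two bounds together give $r\ge r_0/2$.
\end{proof}

\section{Relative Concentration for Small Blocks}\label{sec:conc}

In this section we prove Proposition~\ref{prop:conc}. We first show that $H$ is small on every scalar function whose maximum is not too far above its $L^1$ norm.

\begin{lemma}\label{lem:scalar}
If $g:\Sph\to\R$ has $\norm g_1\le1$ and $\norm g_\infty\le e^q$, then under $Q$ we have $\norm{Hg}_2\le11\kappa q$ and $\norm{Hg}_q\le11\kappa q^2$.
\end{lemma}
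\begin{proof}
Let $q'=q/(q-1)$. Then $\norm g_{q'}\le\norm g_1^{1/q'}\norm g_\infty^{1/q}\le e$. By H\"older's inequality and~\eqref{eqn:hyper},
\[
\norm{g_j}_2^2=\E_v[g\,g_j]\le e\norm{g_j}_q\le e\,q^{j/2}\norm{g_j}_2\;.
\]
So $\norm{g_j}_2\le eq^{j/2}$ and $\norm{g_j}_q\le eq^j$. The direction of $x\sim Q$ is uniform, and $q\tau\le1/2$. Hence~\eqref{eqn:H} gives
\[
\norm{Hg}_2\le2e\gamma\sum_{j\ge2}(\tau\sqrt q)^j\le4e\kappa q\;,\qquad \norm{Hg}_q\le2e\gamma\sum_{j\ge2}(\tau q)^j\le4e\kappa q^2\;.\qedhere
\]
\end{proof}

A block of the dual solution can be much larger than its average on a few directions. The list $V_G$ accounts for these directions. It is a barycentric spanner in the sense of~\cite{AK08}.

\begin{proof}[\bf Proof of Proposition~\ref{prop:conc}]
The values of $G$ span a space of dimension at most $k^2$. Among these values choose a basis of maximum volume, and let $V_G$ contain one preimage of each basis element. By Cramer's rule, every value of $G$ is a combination of the basis elements with coefficients in $[-1,1]$. Since these elements are PSD,
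\[
G(v)\preceq\sum_{v'\in V_G}G(v')\preceq e^qW\qquad\text{for all } v\;.
\]
We restrict to the range of $W$ and conjugate by $W^{-1/2}$. We may thus assume that $W=I$, $\E_vG\preceq I$, and $0\preceq G\preceq e^qI$.

For unit vectors $\xi,\zeta$ we have $|\zeta^\top G\xi|\le(\xi^\top G\xi+\zeta^\top G\zeta)/2$, so Lemma~\ref{lem:scalar} applies to $g=\zeta^\top G\xi$. The matrices $Y_i=HG(X_i)$ are independent, symmetric, and have mean zero. For every unit $\xi$,
\[
\xi^\top\E[Y_i^2]\,\xi=\sum_{l}\E\big(e_l^\top Y_i\xi\big)^2\le k\,(11\kappa q)^2\;.
\]
The triangle inequality in $L^{q/2}$, applied to the squares of the entries, gives $(\E\norm{Y_i}_F^q)^{1/q}\le11k\kappa q^2$. Taking the maximum over $i$ costs a factor of at most $N^{1/q}\le e$. By Fact~\ref{fact:ros},
\[
\Big(\E\Big\|\sum_iY_i\Big\|^q\Big)^{1/q}=O\Big(\kappa\sqrt{Nkq^3}+\kappa kq^3\Big)=O\Big(\kappa\sqrt{Nkq^3}\Big)\;,
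\]
where the last step uses $kq^3\le64b\ell^3\le64N$. By Markov's inequality, the norm exceeds $e$ times this bound with probability at most $e^{-q}=\delta$.
\end{proof}

\section{Lower Bound under Second Moment Assumptions}\label{sec:cov}

The uniform distribution on $d$ Gaussian points has bounded covariance, and further samples from it only repeat the same points. A certificate for bounded covariance distributions must therefore accept $d$ Gaussian points, whatever its sample complexity is.

\begin{proof}[\bf Proof of Theorem~\ref{thm:cov}]
Let $(\Phi,\LL)$ be the certificate, and let $\Phi'(x)=\Phi(x/3)$. Draw $X_1,\dots,X_d$ from $Q$. With probability at least $0.99$, the points are distinct and their matrix has norm at most $3\sqrt d$. Fix such points, and let $D$ be uniform on $\{X_i/3\}$. The second moment matrix of $D$ is at most $I$. So $D$ has covariance at most $I$ and its mean has norm at most $1$.

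By completeness and the law of large numbers, for each large $n$ there is a list of $n$ samples from $D$ that has a good weight vector and contains each point $(1+o(1))n/d$ times. Add up the weights of the copies of each point. This gives probability vectors $w^{(n)}\in\R^d$ with
\[
w_i^{(n)}\le\frac{1+o(1)}{(1-2\eps)d}\;,\qquad \val\Big(\sum_iw_i^{(n)}\Phi'(X_i)\Big)\le0\;.
\]
The set $\{M:\val(M)\le0\}$ is closed, so any limit point of $w^{(n)}$ is good for $X_1,\dots,X_d$ in the program $(\Phi',\LL)$.

Apply Proposition~\ref{prop:main} to $(\Phi',\LL)$ with $N=d$ and $t=r_0$, and let $v$ be a fooling direction. Dividing all points by $3$, we obtain $\eps$-corruptions of samples from $\NN(r_0v/3,I/9)$ for which $(\Phi,\LL)$ has a good $w$ with error at least $(r_0-\eps)/3$. Hence $r\ge(r_0-\eps)/3$. The family contains all identity covariance Gaussians, so $r\ge2\eps$ as in Section~\ref{ssec:proof}. Thus $r\ge r_0/4$.
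\end{proof}

\section{Matching Certificates with Small Blocks}\label{sec:upper}

We replace the spectral norm in~\eqref{eqn:cdg} by a larger norm that is expressed by small blocks.

\subsection{A Block Norm}

Partition $\{1,\dots,d\}$ into $O(d/b)$ sets of size at most $\max(1,\lfloor b/2\rfloor)$. For parts $J,J'$, let $M_{JJ'}$ be the corresponding submatrix of a $d\times d$ matrix $M$. Define
\[
\bn M=\Big(\sum_{J,J'}\norm{M_{JJ'}}^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, $\norm M\le\bn M\le\norm M_F$. When the covariance is unknown, we average this norm over several bases.

\begin{lemma}\label{lem:rotate}
There are orthogonal matrices $U_1,\dots,U_k$, with $k=d^4$, such that the norm $\bn M_*=\big(\frac1k\sum_j\bn{U_j^\top MU_j}^2\big)^{1/2}$ satisfies $\bn M_*\le O(\sqrt{d/b})\,\norm M$ for all symmetric $M$.
\end{lemma}
\begin{proof}
Fix $M$ with $\norm M\le1$, and let $U$ be a uniformly random orthogonal matrix. Let $\xi,\zeta$ be unit vectors supported on distinct parts $J,J'$. Given $U\zeta$, the vector $U\xi$ is uniform on the unit sphere of a $(d-1)$-dimensional subspace. So $\inner{U\xi,MU\zeta}$ is sub-gaussian with variance proxy $O(1/d)$. A union bound over nets for $\xi$ and $\zeta$ gives $\E\norm{(U^\top MU)_{JJ'}}^2=O(b/d)$. Each diagonal block has norm at most $1$. Therefore $\E\bn{U^\top MU}^2=O(d/b)$.

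The variable $\bn{U^\top MU}^2$ lies in $[0,d]$. By Hoeffding's inequality, the average of $k$ independent copies exceeds its mean by more than $1$ with probability at most $e^{-2d^2}$. The unit ball of the spectral norm has a $\frac12$-net of size at most $5^{d^2}$. So for some $U_1,\dots,U_k$, the norm $\bn{\cdot}_*$ is $O(\sqrt{d/b})$ on the net, and at most twice as large on the ball.
\end{proof}

We again have $\norm M\le\bn M_*\le\norm M_F$. For $b\ge2$, the constraint $\bn M\le\lambda$ is expressed with auxiliary variables $\xi_{JJ'}$ as
\[
\begin{pmatrix}\xi_{JJ'}I&M_{JJ'}\\ M_{JJ'}^\top&I\end{pmatrix}\succeq0\quad\text{for all } J,J'\;,\qquad \sum_{J,J'}\xi_{JJ'}\le\lambda^2\;.
\]
These are $O(d^2)$ blocks of size at most $b$. Nearly feasible values of $\xi$ are bounded, so the condition $\val\le0$ is equivalent to feasibility. In the same way, $\bn M_*\le\lambda$ takes $O(d^6)$ blocks.

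For $b=1$, both norms equal $\norm M_F$. By~\cite{BN01}, there is a system of $O(d^2)$ linear inequalities with auxiliary variables that is feasible when $\norm M_F\le\lambda$ and infeasible when $\norm M_F>2\lambda$. We use this system, which changes only constants below.

\subsection{Proof of Theorem~\ref{thm:upper}}

Soundness will follow from known stability properties. Here a distribution is sub-gaussian if $\Pr[|\inner{v,X-\mus}|\ge a]\le2e^{-a^2/2}$ for all unit $v$ and all $a>0$.

\begin{fact}\label{fact:stable}
\begin{enumerate}
\item[(a)] \emph{(See \cite[Fact 2.10 and Lemma 2.11]{DKPP22}.)} Take $n\ge Cd/\eps^2$ samples from a sub-gaussian distribution with identity covariance. With probability at least $0.99$, every distribution that is within total variation distance $3\eps$ of their empirical distribution and has covariance at most $(1+\lambda)I$ has mean within $O(\eps\sqrt{\ln(1/\eps)}+\sqrt{\eps\lambda})$ of $\mus$.
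\item[(b)] \emph{(\cite[Lemma A.18]{DKK17}.)} Take $n\ge C(d\log d)/\eps$ samples from a distribution with covariance at most $I$. With probability at least $9/10$, some subset of at least $(1-\eps)n$ of them has mean within $O(\sqrt\eps)$ of $\mus$ and second moment matrix about $\mus$ at most $O(1)\cdot I$.
\item[(c)] \emph{(By Cauchy--Schwarz.)} If two distributions have total variation distance at most $\eta\le1/2$ and covariances at most $\lambda I$, then their means are within $O(\sqrt{\eta\lambda})$.
\end{enumerate}
\end{fact}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Write $M_w=\sum_iw_iX_iX_i^\top$, $\Sigma_w=\sum_iw_i(X_i-\mus)(X_i-\mus)^\top$, and $e_w=\muw-\mus$. If $\norm{\mus}\le\beta$, then
\begin{equation}\label{eqn:shift}
\norm{M_w-\Sigma_w}_F\le\beta^2+2\beta\norm{e_w}\le2\beta^2+\norm{e_w}^2\;.
\end{equation}

(i) The program is $\bn{M_w-I}\le\lambda$, where $\lambda=C(\beta^2+d/\sqrt{Nb})$. Let $w$ be uniform on $n\ge N$ clean samples. The standard bound for sub-gaussian sample covariances~\cite[Theorem 4.6.1]{Ver18}, applied to the coordinates in $J\cup J'$, gives $\E\norm{(\Sigma_w-I)_{JJ'}}^2=O(b/n)$. Hence $\E\bn{\Sigma_w-I}^2=O(d^2/(Nb))$. Also $\E\norm{e_w}^2=d/n\le d/\sqrt{Nb}$. By Markov's inequality and~\eqref{eqn:shift}, completeness holds with probability at least $0.95$.

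For soundness, a good $w$ on an $\eps$-corruption defines a distribution within total variation distance $3\eps$ of the clean empirical distribution. Its covariance is at most $M_w\preceq(1+\lambda)I$. Fact~\ref{fact:stable}(a) gives the stated error.

(ii) The program is $\bn{M_w}_*\le\lambda$, where $\lambda=C(\beta^2+\sqrt{d/b})$. Condition on the event of Fact~\ref{fact:stable}(b). If $\norm{\mus}\le\beta$, the uniform weights on the subset in that fact are good, by Lemma~\ref{lem:rotate} and~\eqref{eqn:shift}. Conversely, a good $w$ on an $\eps$-corruption defines a distribution with covariance at most $\lambda I$ that is within total variation distance $4\eps$ of the uniform distribution on the subset. By Fact~\ref{fact:stable}(c), $\norm{\muw-\mus}=O(\sqrt{\eps\lambda})$.
\end{proof}

\section{Conclusions and Future Directions}

We determined, up to logarithmic factors, how the error of a certificate for robust mean estimation depends on the size of its semidefinite constraints. In particular, the $d\times d$ constraint of~\cite{CDG19} cannot be replaced by quasi-polynomially many substantially smaller ones without a loss in error or in sample complexity.

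Several questions remain. Our dependence on $\eps$ is tight only for $b\ge\eps^{-2}$, and we expect the same formulas to hold for smaller blocks. For constant error, our bound on the size of an LP is $\exp(\Omega(d^{1/3}))$, while imposing~\eqref{eqn:cdg} on a net of directions takes $\exp(O(d))$ inequalities. Which is closer to the truth? Finally, our proof uses soundness on large samples. Does the lower bound hold for programs that are sound only when given exactly $N$ samples?

\appendix

\section{Setting Constants in Section~\ref{sec:gauss}}\label{apx:const}

We fix $c_3$ first, then $c_1$, and then $c_2$. The proof of Proposition~\ref{prop:conc} uses only $q\tau\le1/2$ and $b\ell^3\le N$, so $c_3$ does not depend on $c_1$ or $c_2$.

By~\eqref{eqn:range}, and in particular $\eps\sqrt b\ge1$ and $\ell\le N$,
\[
\kappa=\frac{80\,t^2}{\eps d}\le\frac{80c_1^2}{\sqrt{Nb\ell^3}}\le\frac{80c_1^2\,\eps}{\sqrt{N\ell^3}}\;,\qquad
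q^2\tau^2=\frac{80\,\ell^2\kappa}{\eps}\le6400\,c_1^2\;,\qquad
\frac{t^2}{\sqrt d}\le c_1^2\,\eps\;.
\]
Since $\sigma=\eps/500$, a sufficiently small $c_1$ gives the first two inequalities of~\eqref{eqn:p1} and all of~\eqref{eqn:p2}.

Finally, $\delta=(mN)^{-4}$, so $\delta mN^2\le N^{-2}$ and $(m+2N)\delta\le3N^{-3}$. Because $N\ge d\ge c_2/\eps^3$, a sufficiently large $c_2$ gives the last inequality of~\eqref{eqn:p1} and all of~\eqref{eqn:p3}.

\end{document}
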